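\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{conjecture}{Conjecture BPC}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}

\title{The computational speed limit of sparse subspace tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, with exact constants, how fast a sparse principal direction can move and still be tracked. The spike has strength $\lambda$ and sparsity $k$ in dimension $n$. Its initial position is known, and its support changes arbitrarily, by up to $h/\log(n/k)$ coordinates per observation. With unlimited computation, tracking is possible precisely for $h<\frac12(\lambda-\log(1+\lambda))$. In polynomial time the limit is $\frac12(\sqrt{1+\lambda}-1)^2$. Below this value a thresholded projection approximation method, with $O(n)$ operations per observation, keeps an explicit accuracy for exponentially long times. Under the bipartite planted clique conjecture, and when $n$ is a sufficiently large power of $k$, no polynomial-time method improves on this accuracy, and above the limit every such method loses the signal.
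\end{abstract}

\section{Introduction}
Subspace tracking is the problem of following the leading eigenvectors of a covariance matrix that changes while the data arrive. Many practical methods descend from projection approximation subspace tracking (PAST) \cite{yang}, in which each observation is correlated with its projection on the current estimate. In high dimension the subspace may be completely renewed long before $n$ observations have been collected, so some structure has to be assumed. Belomestny and Krymova \cite{bk} proposed to use sparsity. They combined a constrained form of PAST with the iterative thresholding of \cite{ma} and applied it to music, where the active frequencies change from note to note. Their error bounds concern a subspace that does not move, as do the results on streaming sparse PCA in \cite{wanglu,kumar}. For drifting subspaces without sparsity, rates of convergence were obtained in \cite{bienstock}.

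We ask how fast a sparse subspace may move, and whether anything can do better than thresholded projection approximation. Finding a sparse spike from scratch is believed to be computationally hard when observations are few \cite{br,gmz,bbh}. These results do not answer our question. They hide the spike from the outset, whereas a tracker is given its initial position. They also lose at least logarithmic factors, whereas the gap in tracking turns out to be a constant factor.

For a single spike under worst-case motion we prove three results. First, a thresholded version of PAST, which needs to know neither the signal strength nor the speed, has error at most an explicit function $w_c(h)$ of the speed $h$. Second, under the bipartite planted clique conjecture \cite{bb}, no polynomial-time method improves on $w_c(h)$ at all sparsity levels. This function jumps to the trivial value $1$ at a critical speed. Third, we compute the exact minimax risk without computational restrictions. It is strictly smaller at every positive speed at which tracking is possible. The main idea is a motion that gradually transfers the signal to short-lived coordinates, each of which disappears just before it could be detected on its own. This turns a conjecture with polynomial slack into a threshold with an exact constant.

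Section~\ref{sec:setup} describes the model. Section~\ref{sec:alg} presents the tracker and its error bound, and Section~\ref{sec:limits} the computational and statistical limits, which are evaluated in Section~\ref{sec:num}. Section~\ref{sec:proofs} derives the theorems from lemmas proved in Appendix~A.

\section{Main setup}\label{sec:setup}
We observe
\begin{equation}\label{model}
x(t)=\sqrt\lambda\,u(t)v(t)+\xi(t),\qquad t=1,\dots,T,
\end{equation}
where the $u(t)\sim\mathcal N(0,1)$ and $\xi(t)\sim\mathcal N(0,I_n)$ are all independent. The motion $v=(v(0),\dots,v(T))$ is fixed in advance, or drawn independently of $u$ and $\xi$. A \emph{tracker} is given $v(0)$ and returns at time $t$ a unit vector $\widehat v(t)$ computed from $x(1),\dots,x(t)$. As in \cite{bk}, the error is the squared sine of the angle,
\[
l(v,q)=1-\frac{\langle v,q\rangle^2}{\|v\|^2\|q\|^2}.
\]

Let $k$ be the sparsity, $h>0$ the speed and $B\ge4$ any fixed constant. Put
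\[
\Lambda=\log(n/k),\qquad \delta(s,t)=\frac{h(t-s)}{k\Lambda}+k^{-1/3}.
\]
The class $\V(h)$ consists of the motions such that, for all $s\le t$,
\begin{itemize}
\item[(V1)] $|\|v(t)\|^2-1|\le k^{-1/3}$, and the nonzero entries of $v(t)$ have modulus at least $k^{-1/2}$;
\item[(V2)] the sum of $v_i(t)^2$ over the coordinates $i$ for which $\mathrm{sign}(v_i)\in\{0,\pm1\}$ is not constant on $[s,t]$ is at most $\delta(s,t)$;
\item[(V3)] $\|v(t)-v(s)\|^2\le B\delta(s,t)$.
\end{itemize}
Thus $v(t)$ has at most $(1+o(1))k$ nonzero entries, and (V2) limits the energy on recently activated coordinates. Condition (V3) only excludes abrupt changes of amplitude, and $B$ does not affect any of the limits. The basic example has $k$ entries $\pm k^{-1/2}$, an arbitrary one of which is relocated every $\Lambda/h$ observations.

Throughout, $k\to\infty$ and $n/k\to\infty$, with $\lambda,h,B$ fixed. The constants $c,C>0$ and the $o(\cdot)$ terms are uniform over times and motions. We write $z_S$ for the vector $z$ with its entries outside $S$ set to zero.

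Let $P_z=\mathcal N(0,I_n+\lambda zz^\top)$ and $\varphi(y)=\frac12(y-\log(1+y))$, so that $\KL(P_z\|P_0)=\varphi(\lambda\|z\|^2)$. All our results are expressed through the increasing, strictly concave function on $[0,1]$ given by
\begin{equation}\label{psi}
\psi(w)=\varphi(\lambda)-\varphi(\lambda(1-w)),\qquad
\psi'(w)=\frac{\lambda^2(1-w)}{2(1+\lambda(1-w))}.
\end{equation}
For unit vectors, $\psi(l(v,q))$ is the divergence from $P_v$ to the closest spiked law with direction $q$. We define the risk of a tracker as
\[
\mathcal R(\widehat v)=\sup_{v\in\V(h)}\frac1T\sum_{t=1}^T\E\,\psi\bigl(l(v(t),\widehat v(t))\bigr).
\]
A tracker that has lost the signal has risk $\psi(1)$. The two critical speeds are
\begin{align*}
h_c&=\max_{0\le w\le1}w\psi'(w)=\tfrac12\bigl(\sqrt{1+\lambda}-1\bigr)^2,\\
h_s&=\psi(1)=\tfrac12\bigl(\lambda-\log(1+\lambda)\bigr).
\end{align*}
To check the first formula, note that $2w\psi'(w)=2+\lambda-y-(1+\lambda)/y$ with $y=1+\lambda(1-w)$. In particular, $w\psi'(w)$ is strictly concave. Let $w_c(h)$ be the smallest root of $w\psi'(w)=h$ in $[0,1]$, or $1$ if there is none:
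\begin{equation}\label{wc}
w_c(h)=\begin{cases}
\dfrac{\lambda+2h-\sqrt{(\lambda-2h)^2-8h}}{2\lambda},&h\le h_c,\\[2mm]
1,&h>h_c.
\end{cases}
\end{equation}

\section{Screened PAST}\label{sec:alg}
\subsection{Initialization and main steps}
The method keeps the three steps of \cite{bk}. The difference is that coordinates are selected using long windows, while their values are estimated from one short block. Set
\[
N=\lceil k\Lambda^{3/4}\rceil,\qquad K=\lceil\Lambda^{1/2}\rceil,\qquad\theta=\Lambda^{1/3},
\]
and divide time into blocks $\mathcal B_b=\{(b-1)N+1,\dots,bN\}$. Start with $q_1=v(0)/\|v(0)\|$, and put $z_j=\sqrt{k\Lambda}\,v(0)$ for $j\le0$. During block $b$, return $\widehat v(t)=q_b$ and carry out the following steps.
\begin{enumerate}
\item \textit{Multiplication}: with $y(t)=\langle q_b,x(t)\rangle$, compute
\[
z_b=\Bigl(\sum_{t\in\mathcal B_b}y(t)^2\Bigr)^{-1/2}\Bigl(\sum_{t\in\mathcal B_b}y(t)x(t)-Nq_b\Bigr).
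\]
\item \textit{Thresholding}: with $Z^J=J^{-1/2}\sum_{j=b-J+1}^bz_j$, select
\[
\widehat S=\Bigl\{i:\ \max_{1\le J\le K}|Z_i^J|>\sqrt{2\Lambda}+2\theta\Bigr\}.
\]
\item \textit{Normalization}: put $q_{b+1}=(z_b)_{\widehat S}/\|(z_b)_{\widehat S}\|$, or $q_{b+1}=q_b$ if the denominator vanishes.
\end{enumerate}
The amortized cost is $O(n)$ operations per observation, and $O(n\sqrt\Lambda)$ numbers are stored. The method does not use $\lambda$, $h$, $B$ or $T$.

\subsection{Convergence of screened PAST}
\begin{theorem}\label{th:alg}
Let $h<h_c$ and $\varepsilon>0$. If $k$ and $n/k$ are large enough, depending on $\lambda,h,B,\varepsilon$, then for every $T$ and every $v\in\V(h)$, screened PAST satisfies
\[
\max_{1\le t\le T}l(v(t),\widehat v(t))\le w_c(h)+\varepsilon
\]
with probability at least $1-Te^{-k}$.
\end{theorem}

\begin{remark}
While the error is $w$, a new coordinate reaches the threshold after at most about $k\Lambda/\psi'(w)$ observations. The coordinates younger than this carry energy at most $h/\psi'(w)$. The equation $w\psi'(w)=h$ says that this energy reproduces the error.
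\end{remark}

\section{Limits of tracking}\label{sec:limits}
\subsection{Polynomial-time trackers}
As is customary in average-case reductions, algorithms are randomized and may compute with real numbers and sample Gaussian variables; see \cite{mawu} for discretization. We use the bipartite planted clique conjecture, as stated by Brennan and Bresler \cite{bb}.

\begin{conjecture}
Under $H_0$, a $d\times d'$ matrix has independent Bernoulli$(1/2)$ entries. Under $H_1$, a uniformly chosen $R\times R'$ submatrix of it is then filled with ones. If $d$ and $d'$ are polynomially related, $R=o(\sqrt d)$ and $R'=o(\sqrt{d'})$, then the two error probabilities of any polynomial-time test sum to at least $1-o(1)$.
\end{conjecture}

We need the conjecture only for $R\le d^{3/8}$ and $R'\asymp(d')^{2/5}$, well away from its boundary.

\begin{theorem}\label{th:hard}
Assume Conjecture BPC. Let $h>0$ and $0<w<w_c(h)$. There are $\alpha_0,C_0$, depending only on $\lambda,h,w$, with the following property. Fix $\alpha\ge\alpha_0$, and let $n=\lceil k^\alpha\rceil$ and $T=\lfloor k^{3/2}\rfloor$. Then there is a distribution on $\V(h)$ under which every polynomial-time tracker satisfies
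\[
\PP\bigl(l(v(t),\widehat v(t))\ge w\ \text{ for all }\ C_0k\Lambda\le t\le T\bigr)\to1.
\]
This remains true if $\widehat v(t)$ may depend on the whole record $x(1),\dots,x(T)$.
\end{theorem}

\begin{remark}
For $h>h_c$ one may take $w$ arbitrarily close to $1$. The signal is then lost within $O(k\Lambda)$ observations, although its initial position was known exactly. At $h=h_c$ formula \eqref{wc} gives $\sqrt{1+\lambda}/(1+\sqrt{1+\lambda})<1$, so the transition is discontinuous.
\end{remark}

\subsection{Unrestricted trackers}
The next result is unconditional.

\begin{theorem}\label{th:stat}
For every $h>0$, if $T/(k\Lambda)\to\infty$, then
\[
\inf_{\widehat v}\mathcal R(\widehat v)\to\min(h,h_s),
\]
where the infimum is over all trackers.
\end{theorem}

Strict concavity gives $\psi(w)>w\psi'(w)$ for $w>0$. The three theorems therefore combine as follows.

\begin{corollary}
Assume Conjecture BPC. Let $h\ne h_c$, $\varepsilon>0$, $T=\lfloor k^{3/2}\rfloor$ and $n=\lceil k^\alpha\rceil$, with $\alpha$ fixed and large enough. Screened PAST has risk at most $\psi(w_c(h))+o(1)$, and every polynomial-time tracker has risk at least $\psi(w_c(h))-\varepsilon$ for large $k$. For $0<h<h_s$ the minimax risk tends to $h<\psi(w_c(h))$.
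\end{corollary}

\begin{remark}
An efficient tracker finds the missing coordinates one at a time, so it collects information about them at the marginal rate $w\psi'(w)$. Exhaustive search finds them jointly and collects the full amount $\psi(w)$.
\end{remark}

\section{Numerical values}\label{sec:num}
The table evaluates the limiting formulas at $\lambda=1$ and at the signal strengths used in the experiments of \cite{bk}.
\begin{center}
\begin{tabular}{c|cccc}
$\lambda$&1&5&30&100\\\hline
$h_c$&0.086&1.051&10.43&40.95\\
$h_s$&0.153&1.604&13.28&47.69\\
$w_c(h_c)$&0.586&0.710&0.848&0.910
\end{tabular}
\end{center}
The ratio $h_s/h_c$ tends to $2$ as $\lambda\to0$ and to $1$ as $\lambda\to\infty$.

\section{Outline of the proofs}\label{sec:proofs}
\subsection{Bound for screened PAST}
Since $h<h_c$, we can fix $\bar w<\min(1,w_c(h)+\varepsilon)$ with $\bar w\psi'(\bar w)>h$. Call block $j$ \emph{locked} if $\langle q_j,v(t)\rangle\ge\sqrt{1-\bar w}$ for all $t\in\mathcal B_j$. The first lemma splits $z_j$ into a signal and fresh Gaussian noise.

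\begin{lemma}\label{l:block}
On an enlarged probability space there are vectors $g_j\sim\mathcal N(0,I_n)$, $j\ge1$, such that $g_j$ is independent of the $\sigma$-field $\mathcal G_{j-1}$ generated by the whole sequence $u$, the first $j-1$ blocks and $g_1,\dots,g_{j-1}$. For each $j$, the following hold with probability at least $1-Ce^{-k}$.
\begin{itemize}
\item[(a)] $z_j=A_jv(jN)+r_j+g_j$, where $A_j\in\R$ and $\|r_j\|^2=o(N)$. If block $j$ is locked, then $A_j\ge(1-o(1))\sqrt{2\psi'(\bar w)N}$.
\item[(b)] For all $i$,
\[
(z_j-g_j)_i^2\le p_{ji}:=2\lambda\sum_{t\in\mathcal B_j}u(t)^2v_i(t)^2+Ckq_{ji}^2,
\]
and $\sum_ip_{ji}\le CN$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:step}
For each $b\ge1$ there is an event of probability at least $1-Ce^{-k}$ on which the following holds. If blocks $1,\dots,b$ are locked and satisfy (a) and (b), then block $b+1$ is locked.
\end{lemma}

The first block is locked by (V1) and (V3). By induction, all blocks are locked except with probability $C(T/N)e^{-k}\le Te^{-k}$. In a locked block $l\le\bar w+o(1)$. This proves Theorem~\ref{th:alg}.

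\subsection{Bound for polynomial-time trackers}
Fix $w_1\in(w,w_c(h))$. By the definition of $w_c$, we can choose $0<\kappa<h_1<h$ and $\rho$ such that
\begin{equation}\label{rho}
\rho_0:=\frac1{h_1-\kappa}\max_{0\le y\le w_1}y\psi'(y)<\rho<1.
\end{equation}
Put $c_0=(1-\rho)^2/16$, $\alpha_0=1+6/c_0$ and $C_0=w_1/\kappa$. Write $\bar t=t/(k\Lambda)$ for rescaled time, and define
\begin{gather*}
m(s)=\min(\kappa s,w_1),\qquad k_t=\lfloor k(1-m(\bar t))\rfloor,\\
\mathcal I(\beta)=\{t\le T:\ \bar t-m(\bar t)/h_1<\beta\le\bar t\}.
\end{gather*}
Choose $R=\lfloor h_1T/\Lambda\rfloor$ \emph{hidden} coordinates uniformly from $\{k+1,\dots,n\}$. Give each an independent birth time $\beta_i$, uniform on $[0,\bar T]$. Set $v_i(t)=k^{-1/2}$ if $i\le k_t$, or if $i$ is hidden and $t\in\mathcal I(\beta_i)$. Set $v_i(t)=0$ otherwise. The hidden coordinates then carry energy about $m(\bar t)$, which grows slowly up to $w_1$.

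Let $\widehat u(t)=\E[u(t)\mid x_1(t),\dots,x_k(t)]$. These are independent centered Gaussian variables, and their variances $\gamma_t$ satisfy
\begin{equation}\label{gamma}
\gamma_t=\frac{\lambda k_t/k}{1+\lambda k_t/k},\qquad\lambda\gamma_t=2\psi'(1-k_t/k).
\end{equation}
Regard the data as an $n\times T$ matrix. The part of a hidden row that can be predicted from the first $k$ rows is the vector $a(\beta)\in\R^T$ with entries
\[
a_t(\beta)=\sqrt{\lambda/k}\;\widehat u(t)\,1\{t\in\mathcal I(\beta)\}.
\]

\begin{lemma}\label{l:motion}
With probability $1-o(1)$, we have $v\in\V(h)$ and $\sup_\beta\|a(\beta)\|^2\le2\rho\Lambda$.
\end{lemma}

A row shifted by so short a vector can be neither noticed nor located. This is the very sparse end of the detection boundary of \cite{ingster,dj}. We need it in the following form.

\begin{lemma}\label{l:hide}
Let $a\in\R^T$ be random with $\|a\|^2\le2\rho\Lambda$. Take $n'\ge n/2$ independent $\mathcal N(0,I_T)$ rows and add $a$ to a uniformly chosen row $\iota$, all choices being independent. This changes the law of the array by at most $2e^{-c_0\Lambda}$ in total variation. Moreover, $\E f_\iota\le2e^{-c_0\Lambda}$ for any randomized functions $f_i\ge0$ of the array with $\sum_if_i\le1$.
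\end{lemma}

A reduction can therefore add the predictable part to \emph{every} row of a planted clique instance, without knowing which rows are planted. The instance itself supplies the unpredictable part.

\begin{lemma}\label{l:red}
Let $d=k^4$, $d'=T$ and $R'=\lceil k^{3/5}\rceil$. There is a polynomial-time map from $d\times T$ binary matrices to pairs $(x,\mathcal C)$, with $x\in\R^{n\times T}$ and $\mathcal C\subset\{k+1,\dots,n\}$, which has two properties.
\begin{itemize}
\item[(a)] Under $H_1$ there is a motion $v$, with all its hidden coordinates in $\mathcal C$, such that the law of $(v,x)$ is within $o(1)$ in total variation of that given by the construction above and \eqref{model}.
\item[(b)] Under $H_0$, any unit vectors $\widehat v(t)$ computed from $x$ satisfy $\max_t\|\widehat v(t)_{\mathcal C}\|\to0$ in probability.
\end{itemize}
\end{lemma}

Given a tracker, run it on $x$ and declare $H_1$ if
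\[
\max_t\|\widehat v(t)_{\mathcal C}\|\ge\tfrac12\bigl(\sqrt{1-w}-\sqrt{1-w_1}\bigr).
\]
By (b), this test errs under $H_0$ with probability $o(1)$. By Conjecture BPC, it then declares $H_1$ with probability $o(1)$ under $H_1$ as well. For $t\ge C_0k\Lambda$, the first $k$ entries of $v(t)$ have norm at most $\sqrt{1-w_1}$, so
\[
|\langle v(t),\widehat v(t)\rangle|\le\sqrt{1-w_1}+\|v(t)\|\,\|\widehat v(t)_{\mathcal C}\|.
\]
If $v\in\V(h)$ and the test does not declare $H_1$, this gives $l\ge w$ at all these times, for large $k$. By (a) and Lemma~\ref{l:motion}, the law of the motion conditioned on $\V(h)$ has the property claimed in Theorem~\ref{th:hard}. Causality of the tracker was not used.

\subsection{Bounds for unrestricted trackers}
The lower bound in Theorem~\ref{th:stat} compares two estimates of mutual information. The first uses staggered lifetimes and successive decoding, in the spirit of \cite{jb} and of spatial coupling \cite{barbier}.

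\begin{lemma}\label{l:info}
For every $0<h'<\min(h,h_s)$ there is a prior on unit-norm motions in $\V(h)$, with $v(0)$ fixed, for which $I(v;x(1),\dots,x(T))\ge(1-o(1))h'T$.
\end{lemma}

\begin{lemma}\label{l:loss}
For every such prior and every tracker,
\[
I(v;x(1),\dots,x(T))\le\sum_{t=1}^T\E\,\psi\bigl(l(v(t),\widehat v(t))\bigr)+o(T).
\]
\end{lemma}

Letting $h'\uparrow\min(h,h_s)$ gives the lower bound. For the upper bound we use a sequential mixture over a net, as in \cite{yb}, and then extract a single direction from it. Write
\begin{equation}\label{lr}
L_z(x)=\frac{dP_z}{dP_0}(x)=(1+\lambda\|z\|^2)^{-1/2}\exp\Bigl(\frac{\lambda\langle z,x\rangle^2}{2(1+\lambda\|z\|^2)}\Bigr).
\end{equation}

\begin{lemma}\label{l:net}
Fix $\eta\in(0,1)$ and $v(0)$. There is a set $\mathcal Z$ of sequences in the ball $\{\|z\|^2\le2\}$, with $\log|\mathcal Z|\le(1+o(1))hT$, such that each motion in $\V(h)$ starting at $v(0)$ satisfies $\max_t\|v(t)-z(t)\|\le C\sqrt\eta$ for some $z\in\mathcal Z$. Here $C$ does not depend on $\eta$.
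\end{lemma}

\begin{lemma}\label{l:mix}
Let $\pi$ be a probability measure on this ball. Let $\Pi$ project on the eigenvectors of $\int zz^\top d\pi$ with eigenvalues above $\eta$. If $\|v\|^2\le2$, then
\[
\E_{x\sim P_v}\log\int L_z(x)\,d\pi(z)\le\varphi(\lambda\|\Pi v\|^2)+\omega(\eta),
\]
where the function $\omega$ depends only on $\lambda$, and $\omega(\eta)\to0$ as $\eta\to0$.
\end{lemma}

Hold out every $\lceil1/\eta\rceil$-th observation, and let $\mathcal T$ be the set of remaining times. Put the uniform prior on $\mathcal Z$. Let $\pi_t$ be the posterior law of $z(t)$ given the observations in $\mathcal T$ before $t$, and let $\Pi_t$ be the corresponding projector. The predictive densities telescope, so for every $z^*\in\mathcal Z$,
\[
\sum_{t\in\mathcal T}\log\int L_z(x(t))\,d\pi_t(z)\ge\sum_{t\in\mathcal T}\log L_{z^*(t)}(x(t))-\log|\mathcal Z|.
\]
Choose $z^*$ close to the true motion. By \eqref{lr}, each term of the right-hand sum has mean at least $\varphi(\lambda)-C\sqrt\eta$. Applying Lemma~\ref{l:mix} conditionally on the past, we obtain
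\begin{equation}\label{avg}
\frac1T\sum_{t\in\mathcal T}\E\bigl[\varphi(\lambda)-\varphi(\lambda\|\Pi_tv(t)\|^2)\bigr]\le h+C\sqrt\eta+\omega(\eta)+o(1).
\end{equation}

Let $\widehat v(t)$ be the unit vector in the range of $\Pi_t$ that maximizes the empirical second moment of the last $k$ held-out observations. Choose it arbitrarily if $\Pi_t=0$ or fewer observations are available. The held-out observations are independent of $\Pi_t$, whose rank is at most $2/\eta$. By (V3), their spikes are within $o(1)$ of $v(t)$. The law of large numbers in bounded dimension gives
\[
\E\bigl|\langle\widehat v(t),v(t)\rangle^2-\|\Pi_tv(t)\|^2\bigr|=o(1)
\]
uniformly over $t\in\mathcal T$ with $t>k\lceil1/\eta\rceil$. The other times contribute at most $\eta h_s+o(1)$ to the risk. Letting $\eta\to0$ in \eqref{avg} bounds the limiting minimax risk by $h$. The bound $h_s$ is trivial, so Theorem~\ref{th:stat} follows.

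\section*{Conclusions}
Under worst-case motion, the accuracy of sparse tracking is governed by the equation $\psi(w)=h$ without computational restrictions, and by $w\psi'(w)=h$ in polynomial time. Thresholded projection approximation attains the second limit at linear cost per observation.

The results concern one spike whose nonzero entries are bounded below. Theorems~\ref{th:alg} and~\ref{th:stat} are unconditional and hold whenever $k\to\infty$ and $k=o(n)$. Theorem~\ref{th:hard} is conditional and requires $n\ge k^{\alpha_0}$, where $\alpha_0$ may grow as $w$ approaches $w_c(h)$. We have not proved that $w_c(h)$ is the polynomial-time limit at each fixed sparsity exponent.

\section*{Appendix A. Proofs of Lemmas}
The inequalities (B1)--(B3) are stated in Appendix~B.

\subsection*{Proof of Lemma \ref{l:block}}
Write $q=q_j$. Let $u,y\in\R^N$ and $\Xi\in\R^{n\times N}$ collect the variables of block $j$. Put $\nu=\Xi^\top q$ and $c_t=\langle q,v(t)\rangle$, so that $y(t)=\sqrt\lambda c_tu(t)+\nu(t)$. With a fresh variable $g'\sim\mathcal N(0,1)$, define
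\[
g_j=(I_n-qq^\top)\Xi y/\|y\|+g'q.
\]
Given $\mathcal G_{j-1}$, the matrix $(I_n-qq^\top)\Xi$ is independent of $\nu$, and hence of $y$. So $g_j$ is conditionally standard Gaussian. Moreover,
\begin{equation}\label{dec}
z_j-g_j=\frac{\sqrt\lambda}{\|y\|}\sum_{t\in\mathcal B_j}y(t)u(t)v(t)+e_jq,\qquad e_j=\frac{\langle y,\nu\rangle-N}{\|y\|}-g'.
\end{equation}

Now condition only on the earlier blocks and apply (B1). With probability at least $1-Ce^{-k}$, we have $|g'|\le\sqrt{2k}$, and the quantities $\|u\|^2$, $\langle y,\nu\rangle$, $\langle y,u\rangle$, $\|y\|^2$ are within $C\sqrt{Nk}=o(N)$ of
\[
N,\qquad N,\qquad\sqrt\lambda\sum_tc_t,\qquad N+\lambda\sum_tc_t^2,
\]
respectively. On this event $|e_j|\le C\sqrt k$, and (b) follows from \eqref{dec} by the Cauchy--Schwarz inequality.

For (a), put $A_j=\sqrt\lambda\langle y,u\rangle/\|y\|$. By \eqref{dec} and (V3),
\[
\|r_j\|\le\sqrt\lambda\,\|u\|\max_{t\in\mathcal B_j}\|v(t)-v(jN)\|+|e_j|=o(\sqrt N).
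\]
Also $c_t=c_{jN}+o(1)$ on the block, so $A_j/\sqrt N=\lambda c_{jN}(1+\lambda c_{jN}^2)^{-1/2}+o(1)$. The main term increases with $c_{jN}$ and equals $\sqrt{2\psi'(\bar w)}$ at $c_{jN}=\sqrt{1-\bar w}$.

\subsection*{Proof of Lemma \ref{l:step}}
Since $\bar w\psi'(\bar w)>h$, we can fix $D$ and $\eta\in(0,D)$ with
\[
D\psi'(\bar w)>1,\qquad hD+Bh\eta<\bar w.
\]
Put $v(t)=v(0)$ for $t<0$. For $j\le0$, put $A_j=\sqrt{k\Lambda}$ and $r_j=g_j=0$. Then (V1)--(V3) and (a), including its lower bound on $A_j$, extend to these indices. Let $G^J=J^{-1/2}\sum_{j=b-J+1}^bg_j$. Each of the boundedly many concentration bounds below fails with probability at most $Ce^{-k}$.

\textit{Step 1: the selected coordinates carry little noise.} Let $S$ consist of the support of $v(0)$ and all $i$ with $\sum_jp_{ji}>\theta^2$, where the sum is over $\max(1,b-K+1)\le j\le b$. By (b),
\[
|S|\le2k+CKN/\theta^2=o(N).
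\]
The set $S$ is $\mathcal G_{b-1}$-measurable, so (B2) gives $\|(g_b)_S\|^2\le2|S|+3k=o(N)$.

For $i\notin S$, (b) and Cauchy--Schwarz give $|Z_i^J-G_i^J|\le\theta$ for all $J\le K$. Hence $\widehat S\subset S\cup F$, where
\[
F=\Bigl\{i:\ \max_{J\le K}|G_i^J|>\sqrt{2\Lambda}+\theta\Bigr\}.
\]
Coordinates belong to $F$ independently, and $\E|F|\le2Kke^{-\theta^2/2}$. By (B3),
\[
\PP(|F|\ge k/\theta)\le\bigl(2eK\theta e^{-\theta^2/2}\bigr)^{k/\theta}\le e^{-k}.
\]
The uniform bound in (B2) now gives $\|(g_b)_F\|^2\le Ck\Lambda/\theta=o(N)$. Therefore
\begin{equation}\label{noise}
\|(g_b)_{\widehat S}\|^2=o(N).
\end{equation}

\textit{Step 2: few old coordinates are missed.} Let $J_0=\lceil Dk\Lambda/N\rceil$ and $J_1=\lceil\eta k\Lambda/N\rceil$, so that $J_1\le J_0\le K$. Let $U$ be the set of coordinates that have a constant nonzero sign on $[(b-J_0)N,bN]$. This set is deterministic, $|U|\le2k$, and (V1) and (V2) give
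\[
\|v(bN)_U\|^2\ge1-hD-o(1).
\]
For $J\in\{J_0,J_1\}$, (a) and (B2) give
\begin{equation}\label{win}
Z^J_U=J^{-1/2}\sum_{j=b-J+1}^bA_jv(jN)_U+E^J,
\end{equation}
where $\|E^J\|^2\le2\sum_j\|r_j\|^2+2\|G^J_U\|^2=o(k\Lambda)$.

Take $J=J_0$. On $U$ the signs are constant and the moduli are at least $k^{-1/2}$. So each entry of the main term on $U$ has modulus at least $(1-o(1))\sqrt{2D\psi'(\bar w)\Lambda}$, which exceeds the threshold by $c\sqrt\Lambda$. Every $i$ in $M=U\setminus\widehat S$ therefore has $|E_i^{J_0}|\ge c\sqrt\Lambda$, and so $|M|=o(k)$.

\textit{Step 3: the missed coordinates carry little signal.} Take $J=J_1$ in \eqref{win}. The main term is $A\tilde v_U$, where $A\ge c\sqrt{\eta k\Lambda}$ and $\tilde v$ is a convex combination of the $v(jN)$ in the window. By (V3), $\|\tilde v-v(bN)\|^2\le Bh\eta+o(1)$. No coordinate of $M$ was selected, so $\|Z_M^{J_1}\|^2\le C|M|\Lambda=o(k\Lambda)$. It follows that $\|\tilde v_M\|=o(1)$ and $\|v(bN)_M\|^2\le Bh\eta+o(1)$. Thus
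\[
\|v(bN)_{\widehat S}\|^2\ge1-hD-Bh\eta-o(1).
\]

Finally, (a) and \eqref{noise} give $\|(z_b)_{\widehat S}-A_bv(bN)_{\widehat S}\|=o(\sqrt N)$, with $A_b\ge c\sqrt N$. Using (V3) once more, for $t\in\mathcal B_{b+1}$ we get
\[
\langle q_{b+1},v(t)\rangle\ge\|v(bN)_{\widehat S}\|-o(1)>\sqrt{1-\bar w}.
\]

\subsection*{Proof of Lemma \ref{l:motion}}
The function $s-m(s)/h_1$ is nonnegative and increasing, so each $\mathcal I(\beta)$ is an interval. The number of hidden coordinates active at time $t$ is binomial with mean $km(\bar t)+O(1)$. By (B3) and a union bound, (V1) holds at all times with probability $1-o(1)$.

A coordinate contributes to (V2) only if it is hidden and $\beta_i\in(\bar s,\bar t]$. The number of such coordinates is binomial with mean at most $h_1(t-s)/\Lambda$. Apply the exponential moment bound in (B3), with $c>0$ so small that $h_1(e^c-1)\le hc$. The number exceeds $h(t-s)/\Lambda+k^{2/3}$ with probability at most $e^{-ck^{2/3}}$, and a union bound gives (V2). Since all entries are $0$ or $k^{-1/2}$, conditions (V1) and (V2) imply
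\begin{equation}\label{flat}
\|v(t)-v(s)\|^2\le2\delta(s,t)+2k^{-1/3}\le4\delta(s,t),
\end{equation}
which gives (V3).

If $t\in\mathcal I(\beta)$, then $h_1(\bar t-\beta)<m(\bar t)\le m(\beta)+\kappa(\bar t-\beta)$. Hence
\[
|\mathcal I(\beta)|\le\frac{k\Lambda\,m(\beta)}{h_1-\kappa}+1.
\]
On this interval, \eqref{gamma} gives $\lambda\gamma_t\le2\psi'(m(\beta))$. By \eqref{rho}, $\E\|a(\beta)\|^2\le2\rho_0\Lambda+\lambda/k$. By (B1), $\|a(\beta)\|^2$ exceeds its mean by more than $C\sqrt\Lambda$ with probability at most $2e^{-k}$. There are at most $T^2$ nonempty intervals, and the claim follows.

\subsection*{Proof of Lemma \ref{l:hide}}
Put $\ell_a(x)=\exp(\langle a,x\rangle-\|a\|^2/2)$ and $H=e^{(1+\rho)\Lambda/2}$. Split the likelihood ratio $\E_a\ell_a$ of a shifted row as $\ell'+\ell''$, where $\ell'=\E_a[\ell_a1\{\ell_a\le H\}]$. Let $\E_0$ refer to unshifted rows. Under $\mathcal N(a,I_T)$ we have $\log\ell_a\sim\mathcal N(\|a\|^2/2,\|a\|^2)$, so
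\[
\E_0\ell''\le\exp\Bigl(-\frac{((1-\rho)\Lambda/2)^2}{4\rho\Lambda}\Bigr)\le e^{-c_0\Lambda}.
\]
Also $\E_0(\ell')^2\le H$ and $H/n'\le e^{-(1-\rho)\Lambda/2}\le e^{-2c_0\Lambda}$.

The likelihood ratio of the array with rows $X_i$ is $(n')^{-1}\sum_i(\ell'+\ell'')(X_i)$. Its $L^1$ distance from $1$ is at most $\sqrt{H/n'}+2\E_0\ell''$, which proves the first claim. For the second,
\[
\E f_\iota=\frac1{n'}\sum_i\E_0\bigl[(\ell'+\ell'')(X_i)f_i\bigr]\le\frac H{n'}+\E_0\ell''.
\]

\subsection*{Proof of Lemma \ref{l:red}}
Step 1 uses the Gaussianization and random rotation devices of \cite{mawu,bbh}.

\textit{Step 1: a Gaussian instance.} Let $\mu=1/\log k$, and let $\phi_\mu$ be the density of $\mathcal N(\mu,1)$. Replace each entry $1$ by a sample from $\phi_\mu$. Replace each entry $0$ by a sample from the density proportional to $(2\phi_0-\phi_\mu)_+$. The latter is obtained by rejection from $\phi_0$, with acceptance probability at least $1/2$, stopping after $k$ trials. Since $\int(\phi_\mu-2\phi_0)_+\le e^{-c\log^2k}$, a fair bit is mapped to within $Ce^{-c\log^2k}$ of $\mathcal N(0,1)$ in total variation. The total error over all entries is $o(1)$, and we disregard it from now on.

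Multiply on the right by a Haar orthogonal matrix. The result is
\[
G_{it}=\mu\sqrt{R'}\,\sigma_i\vartheta_t+Z_{it}.
\]
Here $\sigma$ is the indicator of the planted rows (zero under $H_0$), $\vartheta$ is uniform on the unit sphere of $\R^T$, and $Z$ is standard Gaussian. These three are independent. Draw $\chi>0$ independently with $\chi^2\sim\chi^2_T$. Then $u'=\chi\vartheta\sim\mathcal N(0,I_T)$. The algorithm knows $\chi$ but not $u'$.

\textit{Step 2: the data.} Sample the first $k$ rows of $x$ from their marginal law under \eqref{model}, which is known, and compute $\widehat u$. For each $i\le d$, draw $\beta_i$ uniformly from $[0,\bar T]$ and put
\begin{align*}
\zeta_{it}&=\frac{\chi}{\mu\sqrt{R'}}\sqrt{\frac{\lambda(1-\gamma_t)}k}\;1\{t\in\mathcal I(\beta_i)\},\\
W_{it}&=a_t(\beta_i)+\zeta_{it}G_{it}+\sqrt{1-\zeta_{it}^2}\,Z'_{it},
\end{align*}
with fresh standard Gaussian $Z'$. If $\chi^2\le2T$, then $\zeta_{it}^2\le Ck^{-1/10}\log^2k<1$. The opposite event has probability $o(1)$, and on it the output is arbitrary. Place the rows of $W$ at uniformly random distinct positions in $\{k+1,\dots,n\}$, and call this set of positions $\mathcal C$. Fill all other rows with independent standard noise.

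\textit{Step 3: the law of the data.} Define $u(t)=\widehat u(t)+\sqrt{1-\gamma_t}\,u'(t)$. In \eqref{model}, the conditional law of $u(t)$ given the first $k$ rows is $\mathcal N(\widehat u(t),1-\gamma_t)$, independently over $t$. So $u$ and these rows have the joint law prescribed by the model. Up to independent standard noise, row $i$ of $W$ equals
\[
\bigl(\sqrt{\lambda/k}\;u(t)1\{t\in\mathcal I(\beta_i)\}\bigr)_t\ \text{ if }\sigma_i=1,
\qquad a(\beta_i)\ \text{ if }\sigma_i=0.
\]
The planted rows are thus exactly the hidden rows of the model, and their positions and birth times define $v$. Call the other rows of $W$ decoys.

Condition on the first $k$ rows, on $u$, and on the planted rows with their positions and birth times. By Lemma~\ref{l:motion}, we may assume $\sup_\beta\|a(\beta)\|^2\le2\rho\Lambda$. Given also all decoys but one, the remaining decoy is placed uniformly among at least $n/2$ noise rows, so Lemma~\ref{l:hide} applies. Replacing the decoys by noise one at a time changes the law of $(v,x)$ by at most $2de^{-c_0\Lambda}$. Our choice of $\alpha_0$ gives $e^{-c_0\Lambda}\le k^{-6}$, which proves (a).

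Under $H_0$ all $d$ rows are decoys. Apply the second part of Lemma~\ref{l:hide} to each of them, with $f_i=\widehat v_i(t)^2$. This gives
\[
\sum_{t\le T}\E\|\widehat v(t)_{\mathcal C}\|^2\le2Tdk^{-6}=o(1),
\]
which proves (b).

\subsection*{Proof of Lemma \ref{l:info}}
Put $\tau=\lceil\Lambda/h'\rceil$, and form $2k$ disjoint classes of $\lfloor n/(2k)\rfloor$ coordinates each. For each integer $j>-k$, pick a position $i_j$ in class $j\bmod2k$. The positions with $j\le0$ are fixed, and the others are independent and uniform. Let position $i_j$ carry the value $k^{-1/2}$ during $j\tau\le t<(j+k)\tau$. Exactly $k$ positions are active at each time, and the motion lies in $\V(h)$; for (V3), see \eqref{flat}.

Let $j\ge1$ with $(j+k)\tau\le T$, and suppose the earlier positions are given. Divide the lifetime of $i_j$ into $k$ periods of length $\tau$. During the $r$-th period, $k-r$ earlier positions are active. Let $\widehat u(t)$ be the conditional mean of $u(t)$ given the observations at these positions. As in \eqref{gamma},
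\[
\lambda\E\,\widehat u(t)^2=\lambda\E\,\widehat u(t)u(t)=2\psi'(r/k).
\]
For each $i$ in the class of $i_j$, form $\sum_t\widehat u(t)x_i(t)/\|\widehat u\|$, with sums and norms taken over this lifetime. No other position in the class is active then. So for $i\ne i_j$ these statistics are standard Gaussian, and their maximum is at most $\sqrt{2\Lambda}$ with probability $1-o(1)$. For $i=i_j$ the statistic is standard Gaussian noise plus $\sqrt{\lambda/k}\,\langle\widehat u,u\rangle/\|\widehat u\|$. By (B1), with probability $1-o(1)$ this shift equals
\[
(1+o(1))\Bigl(\frac{2\tau}k\sum_{r=1}^k\psi'(r/k)\Bigr)^{1/2}=(1+o(1))\sqrt{2\Lambda h_s/h'}.
\]
Since $h'<h_s$, the largest statistic identifies $i_j$ with probability $1-o(1)$. Fano's inequality gives $I(i_j;x\mid i_1,\dots,i_{j-1})\ge(1-o(1))\Lambda$. There are $(1-o(1))h'T/\Lambda$ such indices $j$, and the chain rule completes the proof.

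\subsection*{Proof of Lemma \ref{l:loss}}
By conditioning on its internal randomness, we may assume that the tracker is deterministic. For unit vectors $v,q$ and $y\in[0,1]$, \eqref{lr} gives
\[
\KL(P_v\|P_{\sqrt yq})=\varphi(\lambda)-\frac{\lambda y(1+\lambda\langle v,q\rangle^2)}{2(1+\lambda y)}+\frac12\log(1+\lambda y).
\]
This is Lipschitz in $y$ and in $\langle v,q\rangle^2$, and it equals $\psi(l(v,q))$ at $y=\langle v,q\rangle^2$.

Let $\Delta_t=I(v;x(t)\mid x(1),\dots,x(t-1))$. Conditional mutual information is at most the expected divergence to any reference law determined by the conditioning variables. The reference law $P_0$ gives $\Delta_t\le\varphi(\lambda)$. For $x(t+1),\dots,x(t+k)$, use the uniform mixture of the laws $P_{\sqrt y\,\widehat v(t)}^{\otimes k}$ over $y\in\{0,1/k,\dots,1\}$. By (V3), the spike moves by $o(1)$ during these $k$ steps. Hence
\[
\Delta_{t+1}+\dots+\Delta_{t+k}\le\log(k+1)+k\,\E\,\psi\bigl(l(v(t),\widehat v(t))\bigr)+o(k).
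\]
Sum over $1\le t\le T-k$ and divide by $k$. The left side is then at least $\sum_{t\le T}\Delta_t-2k\varphi(\lambda)$, and $k=o(T)$.

\subsection*{Proof of Lemma \ref{l:net}}
Record the motion at the multiples of $N'=\lceil\eta k\Lambda\rceil$. By (V1) and (V2), each recorded support consists of a subset of the previous one and at most $r=hN'/\Lambda+k^{2/3}$ new coordinates. This leaves at most $2^{2k}(en/r)^r$ possibilities. On a given support, approximate the vector by a point of an $\eta$-net of the ball, which has at most $(C/\eta)^{2k}$ points. The logarithm of the number of choices per step is at most
\[
r\log(en/r)+O_\eta(k)=(1+o(1))hN',
\]
and there are $(1+o(1))T/N'$ steps. Keep the approximation constant between recorded times. By (V3), its error is at most $C\sqrt\eta$.

\subsection*{Proof of Lemma \ref{l:mix}}
Put $L=\int L_z\,d\pi$, $x=\xi+\sqrt\lambda uv$ and $x'=\xi+\sqrt\lambda u\Pi v$. Since $L$ is a probability density with respect to $P_0$,
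\[
\E\log L(x')\le\KL(P_{\Pi v}\|P_0)=\varphi(\lambda\|\Pi v\|^2).
\]
It remains to compare $x$ with $x'$. In \eqref{lr}, the ratio $\lambda\|z\|^2/(1+\lambda\|z\|^2)$ is bounded away from $1$. The mean value theorem and Gaussian integration over $\xi$ therefore give
\[
\E_\xi|L_z(x)-L_z(x')|\le Ce^{Cu^2}|\langle z,v-\Pi v\rangle|,
\]
and also $\E_\xi L_z(x)+\E_\xi L_z(x')\le Ce^{Cu^2}$. By the definition of $\Pi$, we have $\int|\langle z,v-\Pi v\rangle|\,d\pi\le\sqrt{2\eta}$. Moreover $L\ge(1+2\lambda)^{-1/2}$, so the logarithm is Lipschitz and bounded below on the range of $L$. Using Jensen's inequality for the second term in the minimum, we get
\[
\E_\xi|\log L(x)-\log L(x')|\le C\min\bigl(e^{Cu^2}\sqrt\eta,\ 1+u^2\bigr).
\]
Let $\omega(\eta)$ be the mean of the right side over $u$. It tends to zero with $\eta$ by dominated convergence.

\section*{Appendix B. Concentration inequalities}
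We use the following standard bounds; see, for example, \cite{blm}.
\begin{itemize}
\item[(B1)] Consider a sum of $m$ independent terms, each a product of two centered jointly Gaussian variables with bounded variances. It deviates from its mean by more than $C(\sqrt{mk}+k)$ with probability at most $2e^{-k}$.
\item[(B2)] $\PP(\chi^2_m>2m+3y)\le e^{-y}$. By a union bound, for $0<m\le n$ a vector $g\sim\mathcal N(0,I_n)$ satisfies $\max_{|S|\le m}\|g_S\|^2\le C(m\log(en/m)+k)$ with probability at least $1-e^{-k}$.
\item[(B3)] A sum $X$ of independent indicators with mean $\mu$ satisfies, for $c,y>0$,
\begin{gather*}
\E e^{cX}\le e^{\mu(e^c-1)},\qquad\PP(X\ge y)\le(e\mu/y)^y,\\
\PP(|X-\mu|\ge y)\le2e^{-y^2/(2\mu+y)}.
\end{gather*}
\end{itemize}

\begin{thebibliography}{99}
\bibitem{yang} B. Yang, Projection approximation subspace tracking, \emph{IEEE Trans. Signal Process.} 43 (1995).
\bibitem{bk} D. Belomestny and E. Krymova, Sparse constrained projection approximation subspace tracking, arXiv:1810.09298.
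\bibitem{ma} Z. Ma, Sparse principal component analysis and iterative thresholding, \emph{Ann. Statist.} 41 (2013).
\bibitem{wanglu} C. Wang and Y. M. Lu, Online learning for sparse PCA in high dimensions: exact dynamics and phase transitions, \emph{IEEE Information Theory Workshop}, 2016.
\bibitem{kumar} S. Kumar and P. Sarkar, Oja's algorithm for streaming sparse PCA, \emph{NeurIPS}, 2024.
\bibitem{bienstock} D. Bienstock, M. Jeong, A. Shukla and S.-Y. Yun, Robust streaming PCA, arXiv:1902.03223.
\bibitem{br} Q. Berthet and P. Rigollet, Complexity theoretic lower bounds for sparse principal component detection, \emph{COLT}, 2013.
\bibitem{gmz} C. Gao, Z. Ma and H. H. Zhou, Sparse CCA: adaptive estimation and computational barriers, \emph{Ann. Statist.} 45 (2017).
\bibitem{bbh} M. Brennan, G. Bresler and W. Huleihel, Reducibility and computational lower bounds for problems with planted sparse structure, \emph{COLT}, 2018.
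\bibitem{bb} M. Brennan and G. Bresler, Reducibility and statistical-computational gaps from secret leakage, \emph{COLT}, 2020.
\bibitem{mawu} Z. Ma and Y. Wu, Computational barriers in minimax submatrix detection, \emph{Ann. Statist.} 43 (2015).
\bibitem{ingster} Yu. I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions, \emph{Math. Methods Statist.} 6 (1997).
\bibitem{dj} D. Donoho and J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, \emph{Ann. Statist.} 32 (2004).
\bibitem{jb} A. Joseph and A. R. Barron, Fast sparse superposition codes have near exponential error probability for $R<C$, \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{barbier} J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur and L. Zdeborov\'a, Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula, arXiv:1606.04142.
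\bibitem{yb} Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, \emph{Ann. Statist.} 27 (1999).
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\end{thebibliography}

\end{document}
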